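\documentclass[10pt]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage[width=16cm,height=24cm,top=2cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{as}{Assumption}
\newenvironment{proof}{\paragraph{Proof:}}{\hfill$\square$\medskip}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\Gr}{\Gamma_{\rm r}}
\newcommand{\Gn}{\Gamma_{\rm n}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{frontmatter}
\title{Exact asymptotics of Kolmogorov widths and POD spectra for the Helmholtz model of turbofan noise reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stochastic optimization of acoustic liners relies on reduced-order Helmholtz models, whose size is usually chosen by experiment. We determine this size exactly in the high-frequency limit. For wavenumbers in $[K,2K]$ and any compact set of passive impedances, the Kolmogorov $N$-width and the proper orthogonal decomposition (POD) spectrum have limits on the scale $N\sim K$, in every space dimension. Both limits are given explicitly by the amplitudes of the rays that leave the fan. The laws require that almost every ray be regular and have no echo and, in the absence of air absorption, a standard stability estimate. The corresponding lower bounds need no stability estimate. We also identify the limit of the risk-averse optimal impedance, and prove that POD--Galerkin models with $O(K\log^2K)$ modes are accurate with high probability, without assuming a discrete inf-sup condition.
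\end{abstract}

\begin{keyword}
stochastic Helmholtz equation \sep Kolmogorov width \sep proper orthogonal decomposition \sep geometrical acoustics \sep conditional value at risk
\end{keyword}
\end{frontmatter}

\section{Introduction}

The inlet of a turbofan engine is lined with sound-absorbing panels, and their impedance determines how much fan noise leaves the nacelle. Choosing the impedance by simulation means solving the Helmholtz equation many times \cite{Cao}, and many more times if the wavenumber is uncertain. Yang and Gunzburger \cite{YG} made this affordable by minimizing the conditional value-at-risk (CVaR) of the noise energy with a model reduced by proper orthogonal decomposition (POD). They found that the singular values of their snapshots decay slowly, attributed this to wave propagation, and fixed the size of the basis by experiment. Their error analysis takes the POD eigenvalues as given and assumes a discrete inf-sup condition. It leaves open the question on which the cost of the method depends: how many modes are needed, and how does this number depend on the frequency, the geometry and the liner? The same question arises in room acoustics \cite{SJE} and in frequency sweeps generally \cite{BFPT}.

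Several partial answers are known. Holomorphic dependence on the parameters gives upper bounds for Kolmogorov widths, with constants that depend on the frequency range \cite{CD}. Slow decay has been proved for model wave and transport problems \cite{GU,HPU}, and exact formulas are available for one-dimensional linear transport \cite{AGU}. Engquist and Zhao \cite{EZ} bound the growth, with the wavenumber, of the separation rank of the Helmholtz Green's function. Closest to our question, Druskin, Remis, Zaslavsky and Zimmerling \cite{DRZZ} argue from the sampling theorem that the size of a rational Krylov model is governed by the bandwidth times the longest travel time. For band-limited signals, such counts are made exact by theorems of Szeg\H{o} type \cite{KMS,Landau,Fra}. We know of no exact asymptotics for the widths or the POD spectrum of a multidimensional Helmholtz problem with reflecting walls.

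In this work we obtain them. The simplest case is that of one impedance and a source of constant phase. Let $E(t)$ be the energy still carried at time $t$ by the rays that left the fan at time zero. We prove that the width $d_N$ of the set of solutions with $k\in[K,2K]$ satisfies
\begin{equation}\label{simple}
d_N^2\longrightarrow\int_\tau^\infty E(t)\,dt\qquad\text{as }K\to\infty,\quad 2\pi N/K\to\tau .
\end{equation}
The right side is the ray version of Schroeder's reverberation decay curve \cite{Schroeder}. For a family of impedances, one performs a POD of the non-oscillatory ray amplitudes at each time $t$ and sorts all the resulting eigenvalues together. This gives the limit of the POD spectrum (Theorem~\ref{thmPOD}). The limit of $d_N^2$ is the limiting POD error for the least favorable distribution of impedances (Theorem~\ref{thmWidth}). Thus a fixed accuracy costs $(c+o(1))K$ modes with an explicit $c$, whatever the space dimension. Edges, mixed boundary conditions, caustics and arbitrarily many reflections are allowed.

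There are two hypotheses. The first concerns the rays, and holds for instance in every polyhedron for a generic source phase. The second is a stability estimate, which is automatic if the air absorbs sound. Without it, the formulas remain lower bounds (Theorem~\ref{thmLower}). We also find the limit of the optimization problem (Theorem~\ref{thmOpt}) and justify the POD--Galerkin method with a number of modes within a factor $\log^2K$ of the necessary order (Theorem~\ref{thmGal}).

Section~\ref{sec:problem} states the optimization problem. Section~\ref{sec:rays} introduces the ray model and the hypotheses, and Section~\ref{sec:examples} works out two examples. The theorems are stated and proved in Section~\ref{sec:analysis}.

\section{The stochastic optimization problem}\label{sec:problem}

Let $D\subset\mathbb{R}^d$, $d\ge2$, be a bounded Lipschitz domain with outward normal $\bn$. Its boundary is the disjoint union of a closed set $\Sigma$ of surface measure zero and relatively open $C^\infty$ hypersurfaces $\Gamma_1,\dots,\Gamma_5$. As in \cite{YG}, $\Gamma_1$ is the fan, $\Gamma_2$ the liner, $\Gamma_4$ the far-field boundary, and $\Gn=\Gamma_3\cup\Gamma_5$ is rigid. We assume $\Gr=\Gamma_2\cup\Gamma_4\neq\emptyset$.

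The fan closes a short rigid duct, which we call the collar. Precisely, there are a bounded Lipschitz domain $G\subset\mathbb{R}^{d-1}$ and a smooth diffeomorphism, defined near $\overline G\times[0,1]$, that maps $G\times\{0\}$ onto $\Gamma_1$, $G\times(0,1)$ into $D$, and $\partial G\times(0,1)$ into $\Gn\cup\Sigma$.

The impedance $\xi$ ranges over a compact set $\Xi\subset\{\Re\xi>0\}$. Put $Y=1/\xi$ on $\Gamma_2$, $Y=1$ on $\Gamma_4$ and $Y=0$ on $\Gn$. The source has a profile $g\in H^{1/2}(\Gamma_1)$ and a real phase $\psi\in C^\infty(\overline{\Gamma}_1)$ with $|\nabla_\Gamma\psi|<1$. For a complex wavenumber $z$, let $u(z,\xi)$ solve
\begin{equation}\label{state}
\left\{
\begin{array}{ll}
-\Delta u-z^2u=0&\text{in }D,\\
u=g\,e^{-iz\psi}&\text{on }\Gamma_1,\\
\partial_\bn u+izYu=0&\text{on }\Gn\cup\Gr .
\end{array}\right.
\end{equation}
In weak form, $u\in H^1(D)$ has the given trace and $a_z(u,\phi)=0$ for all $\phi\in V_0=\{\phi\in H^1(D):\phi|_{\Gamma_1}=0\}$, where
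\[
a_z(u,\phi)=(\nabla u,\nabla\phi)-z^2(u,\phi)+iz\int_{\Gr}Yu\overline\phi\,ds .
\]
We fix an air absorption $\eta\ge0$ and set $p(k,\xi)=u(k-i\eta,\xi)$. The wavenumber $k$ is uniformly distributed on $I_K=[K,2K]$, $K\ge2$. The pressure is $\mu p$, where $\mu$ is a bounded random amplitude whose law does not depend on $K$. The computations of \cite{YG} have $\eta=0$, $\psi=0$ and $K=5$. A nonconstant phase describes obliquely emitted sound.

\subsection{The conditional value-at-risk measure}

For $\beta\in(0,1)$ one has $\mathrm{CVaR}_\beta[X]=\min_\alpha\{\alpha+(1-\beta)^{-1}\E[X-\alpha]^+\}$; see \cite{RU}. Hence CVaR is positively homogeneous and
\begin{equation}\label{cvarLip}
|\mathrm{CVaR}_\beta[X]-\mathrm{CVaR}_\beta[X']|\le(1-\beta)^{-1}\E|X-X'| .
\end{equation}
Given $\gamma_{\rm p}>0$ and $\gamma\ge0$, the design problem is to minimize over $\Xi$
\[
J_K(\xi)=\frac1{2\gamma_{\rm p}}\mathrm{CVaR}_\beta\big[|\mu|^2\norm{p(k,\xi)}^2\big]+\frac\gamma2|\xi|^2 .
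\]
Norms of functions are $L^2$ norms unless otherwise marked.

\subsection{Proper orthogonal decomposition and Kolmogorov widths}

The best worst-case accuracy of a linear reduced model of size $N$ is the Kolmogorov width
\[
d_N(K)=\inf_{\dim V\le N}\ \sup_{k\in I_K,\ \xi\in\Xi}\dist(p(k,\xi),V),
\]
where $V$ runs over the complex subspaces of $L^2(D)$.

For POD, the training impedances are drawn from a probability measure $\nu$ on $\Xi$, independently of $k$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\E[(\cdot,p)p]$. Its eigenfunctions are the POD modes, and
\begin{equation}\label{podmin}
\sum_{j>N}\lambda_j=\min_{\dim V\le N}\E\dist(p,V)^2\le d_N(K)^2 .
\end{equation}
One complex mode corresponds to two of the real modes of \cite{YG}. We record the spectrum in the step function
\[
\ell_K(\tau)=\frac{K\lambda_j}{2\pi}\quad\text{for }\ \frac{2\pi(j-1)}K\le\tau<\frac{2\pi j}K,
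\qquad\text{so that}\qquad \sum_{j>N}\lambda_j=\int_{2\pi N/K}^\infty\ell_K\,d\tau .
\]

\section{A ray model for the size of the reduced basis}\label{sec:rays}

\subsection{Rays and their amplitudes}

Let $c_0=(1-|\nabla_\Gamma\psi|^2)^{1/2}$. The ray $\bx(t,\by)$ leaves $\by\in\Gamma_1$ at time $t=\psi(\by)$ in the direction $\bv_0(\by)=\nabla_\Gamma\psi-c_0\bn$. It has unit velocity $\bv(t,\by)$ and is reflected specularly at $\partial D$. A reflection with $c=|\bv\cdot\bn|$ has the coefficient
\[
r=\frac{c-Y}{c+Y}\ \text{ on }\Gn\cup\Gr,\qquad r=-1\ \text{ on }\Gamma_1 ,
\]
so that $|r|\le1$. For $t>\psi(\by)$ we define the amplitudes
\[
A_0(t,\by,\xi)=g(\by)\,c_0(\by)^{1/2}\prod_{\text{reflections before }t}r,\qquad A=e^{-\eta t}A_0,
\]
and we set them to zero for earlier $t$.

A ray is \emph{regular} if it meets $\partial D$ only transversally, only outside $\Sigma$, and finitely often in bounded time. It is \emph{extinguished} when it first meets $\Gamma_4$ at normal incidence, where $r=0$. It has an \emph{echo} if, before being extinguished, it is reflected at some $\by'\in\Gamma_1$ into exactly the direction $\bv_0(\by')$. Returns to the fan in other directions are not echoes.

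\begin{as}\label{asRay}
For almost every $\by\in\Gamma_1$, the ray from $\by$ is regular and has no echo.
\end{as}

\begin{as}\label{asStab}
There is a constant $C$ such that, for all $k\ge1$, $\xi\in\Xi$ and $z=k-i\eta$, the solution $v\in V_0$ of
\begin{equation}\label{forced}
a_z(v,\phi)=(f,\phi)+\int_{\partial D}h\overline\phi\,ds\qquad\forall\phi\in V_0
\end{equation}
with $f\in L^2(D)$ and $h\in L^2(\Gr)$, extended by zero, satisfies
\[
\norm{v}_z:=\big(\norm{\nabla v}^2+|z|^2\norm v^2\big)^{1/2}\le C(\norm f+\norm h_{\Gr}).
\]
\end{as}

\noindent\textbf{Remark 1}. Assumption~\ref{asRay} plays the role of the non-periodicity condition in the two-term Weyl law \cite{Ivrii}. Proposition~\ref{propGeneric} shows that under that condition it holds for generic phases. Assumption~\ref{asStab} holds in every geometry when $\eta>0$, by \eqref{energy} below. For $\eta=0$ it holds if solutions with smooth data lie in $H^{3/2+\epsilon}(D)$ and there is a point $\bx_0$ such that $(\bx-\bx_0)\cdot\bn$ is nonpositive on $\Gamma_1$, zero on $\Gn$, and bounded below by a positive constant on $\Gr$; see \cite{Het} and \cite[Proposition~1]{YG}.

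\subsection{The limiting spectrum}

For each $t$, let $\sigma_1(t)\ge\sigma_2(t)\ge\cdots$ be the singular values of the operator $L^2(\nu)\to L^2(\Gamma_1)$ with kernel $A(t,\by,\xi)$. They are bounded uniformly in $t$ and $\nu$, and they do not involve the wavenumber. Let $\ell_\nu$ be the decreasing rearrangement of $(t,m)\mapsto\sigma_m(t)^2$, so that
\[
|\{\tau>0:\ell_\nu(\tau)>\lambda\}|=\sum_{m\ge1}|\{t\in\mathbb{R}:\sigma_m(t)^2>\lambda\}|\qquad(\lambda>0),
\]
and put
\begin{equation}\label{tails}
\cR_\nu(\tau)=\int_\tau^\infty\ell_\nu(\tau')\,d\tau',\qquad \cR(\tau)=\sup_\nu\cR_\nu(\tau).
\end{equation}
The supremum is over all probability measures on $\Xi$. Under Assumptions~\ref{asRay} and~\ref{asStab} we shall prove that
\[
\ell_K\to\ell_\nu\ \text{ in }L^1,\qquad \sum_{j>N}\lambda_j\to\cR_\nu(\tau),\qquad d_N(K)^2\to\cR(\tau)\qquad\text{as }K\to\infty,\ \frac{2\pi N}K\to\tau .
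\]
If $\Xi$ is a point and $\psi=0$, the only nonzero $\sigma_m^2$ is $E(t)=\int_{\Gamma_1}|A|^2d\by$. It is nonincreasing for $t>0$, and we recover \eqref{simple}.

\section{Examples}\label{sec:examples}

\subsection{A lined bend}

Let $D$ be the convex pentagon with vertices $(0,-1)$, $(2,-3)$, $(7,2)$, $(1,2)$, $(0,1)$. The fan is the side $x_1=0$, the liner is the side $x_1-x_2=5$, and $\Gamma_4$ is the side $x_2=2$. The other two sides are rigid. Take $g=1$, $\psi=0$ and $\eta=0$.

Assumption~\ref{asStab} follows from Remark~1 with $\bx_0=(-1,0)$; the required regularity holds because all angles are less than $\pi$ \cite{Grisvard}. The ray from $(0,y)$ meets the liner at $45^\circ$ at time $5+y$ and is extinguished at time $7$, so Assumption~\ref{asRay} holds as well. The amplitude is
\[
A=1\ \ (0<t<5+y),\qquad A=r(\xi)=\frac{\xi-\sqrt2}{\xi+\sqrt2}\ \ (5+y<t<7),\qquad A=0\ \ (t>7).
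\]
If $\nu$ is not a point mass, the number of nonzero $\sigma_m(t)$ is one on $(0,4)$, two on $(4,6)$ and one on $(6,7)$. Therefore, whenever $\Xi$ has more than one point, $d_N(K)\to0$ if and only if $\tau\ge9$. The whole family of liners needs $(9+o(1))K/2\pi$ modes. A count based on the longest travel time would give $7K/2\pi$, which is correct only for a single impedance $\xi\ne\sqrt2$.

\subsection{A straight duct}

The exclusion of echoes cannot be dropped. Let $D$ be the unit square, with the fan at $x_1=0$, the liner at $x_1=1$, and rigid sides. Take $g=1$, $\psi=0$, $\eta>0$ and one impedance $\xi\ne1$. Every ray has an echo, and
\[
p=\frac{e^{-izx_1}+re^{-iz(2-x_1)}}{1+re^{-2iz}},\qquad r=\frac{\xi-1}{\xi+1}.
\]
Truncated Fourier series of $e^{\pm ikx_1}$ on $(0,1)$ show that $d_N(K)\to0$ for $\tau>2$, whereas $\cR(\tau)>0$ for every $\tau$.

\section{Mathematical and numerical analyses}\label{sec:analysis}

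Below, $C$ and $c$ denote positive constants independent of $k$, $K$, $N$ and $\xi$.

\subsection{Well-posedness analysis}

For real $z>0$, problems \eqref{state} and \eqref{forced} are uniquely solvable by the Fredholm alternative and unique continuation \cite[Theorem~1]{YG}. For $\Im z<0$ they are coercive, because
\begin{equation}\label{energy}
\Re\big[\,\overline{iz}\,a_z(v,v)\big]=-\Im z\,\norm v_z^2+|z|^2\int_{\Gr}\Re Y\,|v|^2ds .
\end{equation}
The solutions are holomorphic in $(z,\xi)$ near any point of unique solvability. For $|z|\ge1$ the trace inequality gives $\norm v_{\partial D}\le C|z|^{-1/2}\norm v_z$. Thus, for $\Im z<0$ and any $h\in L^2(\partial D)$, the solution of \eqref{forced} satisfies
\begin{equation}\label{damped}
|\Im z|\,\norm v_z\le\norm f+C|z|^{1/2}\norm h_{\partial D}.
\end{equation}

We first show that the fan data need only be measured in $L^2$. This will let us discard the rays that pass near edges or graze the boundary. The proof adapts Savar\'e's translation method \cite{Savare} and needs no regularity at the rim of the fan.

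\begin{lem}\label{lemData}
Let $\Re z\ge1$ and $|\Im z|\le C_0$. Suppose that \eqref{forced} is uniquely solvable, with $\norm v_z\le M\norm f$ when $h=0$. If $u\in H^1(D)$ satisfies $a_z(u,\phi)=0$ for all $\phi\in V_0$, then
\[
\norm u\le C(1+M)\norm u_{\Gamma_1},
\]
where $C$ depends only on $C_0$ and the collar.
\end{lem}

\begin{proof}
Let $v$ solve \eqref{forced} with $h=0$, and put $k=\Re z$ and $L=\norm v_z+\norm f$. We use the collar coordinates $(y,s)\in G\times(0,1)$. For $\phi\in V_0$ supported in $\{s\le1/2\}$,
\[
q(v,\phi):=(\nabla v,\nabla\phi)-k^2(v,\phi)=(f_1,\phi),\qquad f_1=f+(z^2-k^2)v,\qquad\norm{f_1}\le CL .
\]
Take a smooth $\chi(s)$ equal to $1$ for $s\le1/4$ and to $0$ for $s\ge1/2$. Extend $v$ by zero to $s<0$. For small $\delta>0$ put $v_\delta(y,s)=v(y,s-\delta\chi(s))$ in the collar and $v_\delta=v$ elsewhere. Then $w=v_\delta-v\in V_0$ and $\norm w\le C\delta L$. A change of variables gives $|q(v_\delta,v_\delta)-q(v,v)|\le C\delta L^2$. Consequently
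\[
\norm{\nabla w}^2=q(v_\delta,v_\delta)-q(v,v)-2\Re(f_1,w)+k^2\norm w^2\le C(\delta+k^2\delta^2)L^2 .
\]
Since $w=-v$ for $s<\delta$, we obtain
\begin{equation}\label{layer}
\limsup_{\delta\to0}\delta^{-1/2}\norm{\nabla v}_{\{s<\delta\}}\le CL\le C(1+M)\norm f .
\end{equation}

By density we may assume that $u_1=u|_{\Gamma_1}$ is smooth on $\overline\Gamma_1$. Let $H_\delta=u_1(y)[1-s/\delta]^+$, so that $u-H_\delta\in V_0$. Because $a_z(v,\overline u)=a_z(u,\overline v)=0$,
\[
\int_Dfu\,d\bx=\int_DfH_\delta\,d\bx-a_z(v,\overline{H_\delta}).
\]
The function $H_\delta$ vanishes on $\Gr$. As $\delta\to0$, both $H_\delta$ and $\nabla_yH_\delta$ tend to zero in $L^2$, while $\norm{\partial_sH_\delta}\le C\delta^{-1/2}\norm{u_1}$. By \eqref{layer}, $|\int fu|\le C(1+M)\norm f\norm{u_1}$ for every $f$.
\end{proof}

\begin{lem}\label{lemStrip}
Under Assumption~{\rm\ref{asStab}} there is $\varrho>0$ with the following property. For $k\ge2$ and $\xi\in\Xi$, the estimate of that assumption holds uniformly on the polydisc of radius $\varrho$ about $(k-i\eta,\xi)$, and $u$ is holomorphic there with $\norm u\le C$. In particular, $p$ is bounded and uniformly Lipschitz in $(k,\xi)$, with values in $L^2(D)$.
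\end{lem}

\begin{proof}
At the center, Assumption~\ref{asStab} and \eqref{energy} give $\norm v_z+|z|\norm v_{\Gr}\le C(\norm f+\norm h_{\Gr})$. Passing to a point $(z',\xi')$ of the polydisc adds $(z'^2-z^2)v$ to $f$ and $i(zY-z'Y')v$ to $h$. These terms have norm at most $C\varrho(\norm v_z+|z|\norm v_{\Gr})$, so a Neumann series converges for small $\varrho$. The remaining claims follow from Lemma~\ref{lemData} and Cauchy's estimates.
\end{proof}

\begin{prop}\label{propGeneric}
Suppose that the periodic billiard trajectories of $D$ have measure zero in phase space, as is the case in every polyhedron. Let $\psi=\psi_0+\boldsymbol\omega\cdot\by+\frac12\by^T\mathbf H\by$ with $\psi_0$ smooth. Then Assumption~{\rm\ref{asRay}} holds for almost every vector $\boldsymbol\omega$ and symmetric matrix $\mathbf H$ for which $|\nabla_\Gamma\psi|<1$.
\end{prop}

\begin{proof}
Almost every billiard trajectory is regular, by the usual argument \cite[Chapter~6]{CFS}. The lines that meet $\Sigma$ or are tangent to the boundary form a null set, by the theorems of Fubini and Sard. The billiard map preserves a finite measure, so by Poincar\'e recurrence the flight lengths have an infinite sum almost everywhere.

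For fixed $\by$, use $\boldsymbol\omega'=\boldsymbol\omega+\mathbf H\by$ and $\mathbf H$ as variables. The path of the ray from $\by$ depends only on $\boldsymbol\omega'$, and it is regular and non-periodic for almost every $(\by,\boldsymbol\omega')$. An echo at $\by'=\by$ would make it periodic. An echo at one of its countably many reflection points $\by'\ne\by$ prescribes the tangential part of $\mathbf H(\by'-\by)$, which confines $\mathbf H$ to a proper affine subspace. Fubini's theorem gives the assertion.

In a polyhedron, a periodic trajectory unfolds to a line that is translated along itself by an isometry $\bx\mapsto\mathbf O\bx+\mathbf b$, determined by the sequence of faces. Its direction is that of the projection of $\mathbf b$ onto $\ker(\mathbf O-\mathbf I)$. Hence only countably many directions are periodic.
\end{proof}

\subsection{High-frequency analysis}

Assumption~\ref{asRay} is in force in this subsection. Along each flight between reflections, the map $(t,\by)\mapsto(\bx,\bv)$ parametrizes an immersed Lagrangian manifold on which $\bv\cdot d\bx=dt$. This holds on the first flight by the choice of $\bv_0$, and transversal reflection preserves it.

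Define the Jacobian $\mathsf j$ by $d\bx=\mathsf j\,dt\,d\by$. On a flight, $\mathsf j=|\det(\mathbf B+t\mathbf C)|$, where $\mathbf B+t\mathbf C$ and $\mathbf C$ are the $\by$-derivatives of $\bx$ and $\bv$, written in a basis of $\bv^\perp$. The matrix $\mathbf B^T\mathbf C$ is symmetric and $\mathbf B^T\mathbf B+\mathbf C^T\mathbf C$ is positive definite, so the determinant is nonzero at $t=i$. Each flight therefore contains only finitely many zeros of $\mathsf j$.

Let $\Omega$ be the set of $(t,\by)$ such that the ray is regular up to time $t$, $\bx(t,\by)\in D$ and $\mathsf j\ne0$. It is open and has full measure in $\{t>\psi(\by)\}$. Let $\Omega_+\subset\Omega$ be the part where the ray is not yet extinguished; $A_0$ vanishes almost everywhere outside it. We write $L^2_{\rm c}$ for the functions in $L^2(\Omega_+)$ that vanish outside a compact subset of $\Omega$. For $B\in L^2_{\rm c}$ we define the finite sum
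\[
(W_kB)(\bx)=\sum_{(t,\by):\ \bx(t,\by)=\bx}\mathsf m\,\mathsf j^{-1/2}B(t,\by)\,e^{-ikt}.
\]
Here $\mathsf m(t,\by)$ is the Maslov factor. It is locally constant, has modulus one, and depends only on the rays.

\begin{lem}\label{lemSum}
For $B\in L^2_{\rm c}$ one can write $W_kB=\sum_{j=1}^na_je^{-ikS_j}$, where $S_j$ is smooth on an open set $O_j$, $a_j$ vanishes outside $O_j$, and:
\begin{itemize}
\item[(a)] $|\nabla S_j|=1$, and the image of Lebesgue measure on $O_j$ under $S_j$ has bounded density;
\item[(b)] for $i\ne j$, $\nabla S_i\ne\nabla S_j$ almost everywhere on $\{a_i\ne0,\ a_j\ne0\}$.
\end{itemize}
The same holds for vector-valued $B$. Moreover, $\norm{W_kB}\to\norm B$ as $k\to\infty$.
\end{lem}

\begin{proof}
Cover the support of $B$ by finitely many open sets, relatively compact in $\Omega$, on which $(t,\by)\mapsto\bx$ is a diffeomorphism. Call their images $O_j$, and split $B$ into pieces carried by disjoint subsets of them. On the $j$th piece let $S_j=t$ and $a_j=\mathsf m\mathsf j^{-1/2}B$, as functions of $\bx$. Then $\nabla S_j=\bv$, (a) holds, and $\sum\norm{a_j}^2=\norm B^2$.

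Suppose that two distinct points of $\Omega_+$ give the same position and direction. Tracing both rays backwards, we see that the longer one was reflected at the starting point of the shorter one into its initial direction. Thus the longer one has an echo, and (b) follows from Assumption~\ref{asRay}.

By (b), $a_i\overline{a_j}$ is an $L^1$ limit of smooth functions compactly supported in the open set $\{\nabla S_i\ne\nabla S_j\}$. Integration by parts shows that the cross terms in $\norm{W_kB}^2$ tend to zero.
\end{proof}

For $F(k)\in L^2(D)$ and $B\in L^2(\Omega_+)$, we write $F\simeq B$ if
\[
\lim_{k\to\infty}\norm{F(k)-W_kB'}=\norm{B-B'}\qquad\forall B'\in L^2_{\rm c}.
\]
In that case $\norm{F(k)}\to\norm B$. The relation is \emph{closed}: if $F_n\simeq B_n$, $B_n\to B$, and $\limsup_k\norm{F(k)-F_n(k)}\to0$, then $F\simeq B$. Lemma~\ref{lemSum} gives $W_kB\simeq B$ for $B\in L^2_{\rm c}$. Since $L^2_{\rm c}$ is dense, it follows that the relation is also linear.

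To pass through caustics we use Maslov's canonical operator \cite{MF,Duis}. Consider a thin tube of rays along one flight, forming an embedded Lagrangian manifold. To a smooth compactly supported $B(t,\by)$, regarded as the half-density $B|dt\,d\by|^{1/2}$, the operator assigns a smooth function $\cK B$ on $\mathbb{R}^d$ with the following properties.
\begin{itemize}
\item[(K1)] Away from the rays in the support of $B$, $\cK B=O(k^{-\infty})$ with all derivatives. For continuous $f$, $\int f|\cK B|^2d\bx\to\int f(\bx(t,\by))|B|^2dt\,d\by$. If $\mathsf j\ne0$ on the support of $B$, then $\cK B$ is given by the formula for $W_kB$, up to $O(k^{-1})$ in $L^2$.
\item[(K2)] $(\Delta+k^2)\cK B=-2ik\,\cK(\partial_tB)+O(1)$ in $L^2$.
\item[(K3)] Let $\Gamma$ be a smooth hypersurface transversal to the rays. Let $\cK_\Gamma$ be the canonical operator of the Lagrangian manifold $\{(\bx,\bv_{\rm tan}):\bx\in\Gamma\}$, with phase $t$ and half-density $|d\by|^{1/2}$. Then, in $L^2(\Gamma)$,
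\[
\cK B=\cK_\Gamma\big(|\bv\cdot\bn|^{-1/2}B\big)+O(k^{-1}),\qquad
\partial_\bn\cK B=-ik\,\cK_\Gamma\big((\bv\cdot\bn)|\bv\cdot\bn|^{-1/2}B\big)+O(1).
\]
\end{itemize}
Property (K3) follows by restricting the oscillatory integral that defines $\cK B$ to $\Gamma$. By transversality the restricted phase function is nondegenerate, even at a caustic. If $x_n$ is the normal coordinate, then $|dt\,d\by|=|\bv\cdot\bn|^{-1}|dx_n\,d\by|$, which gives the factor.

An incident tube and its reflection have the same boundary manifold and the same phase on it. As in the usual reflected parametrix \cite{GM}, we fix the unimodular constant in the operator of the reflected tube so that the two operators $\cK_\Gamma$ agree. Starting from $\mathsf m=1$ at the fan, this determines $\mathsf m$.

\begin{prop}\label{propRay}
Under Assumption~{\rm\ref{asRay}}, $u(k+w,\xi)\simeq e^{-iwt}A_0(\cdot,\xi)$ for every $\xi\in\Xi$ and every $w$ with $\Im w<0$. If Assumption~{\rm\ref{asStab}} also holds, then $\xi\mapsto A(\cdot,\xi)$ is Lipschitz with values in $L^2$, and $p(k,\xi)\simeq A(\cdot,\xi)$.
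\end{prop}

\begin{proof}
Put $z=k+w$; constants may depend on $w$. Fix $T>\max\psi$ and a smooth $\chi(t)\in[0,1]$, equal to $1$ for $t\le T$ and to $0$ for $t\ge T+1$, with $|\chi'|\le2$. The set $\Gamma^T$ of points whose rays are regular up to time $T+2$ is open and has full measure in $\Gamma_1$.

Suppose first that $g\in C_c^\infty(\Gamma^T)$. A partition of unity in $\by$ splits the rays into finitely many thin tubes, each with finitely many flights. On each flight take the corresponding part of $B=\chi e^{-iwt}A_0$. Continue it slightly past the boundary at each end, keeping $A_0$ constant in $t$, and cut it off outside $\overline D$. Let $U$ be the sum of the resulting functions $\cK B$, restricted to $D$.

By (K1), $U\simeq\chi e^{-iwt}A_0$. Indeed, a smooth cutoff compactly supported in $\Omega$ splits each amplitude into a part to which the formula for $W_k$ applies and a remainder whose $L^2$ norm over $\overline D$ is arbitrarily small. Since $z^2=k^2+2kw+O(1)$, (K2) gives in the same way
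\[
k^{-1}(\Delta+z^2)U\simeq-2i\chi'e^{-iwt}A_0 .
\]
The right side has norm at most $Ce^{T\Im w}\norm g$, with $C$ independent of $T$ and of the partition.

At a reflection on $\Gn\cup\Gr$, (K3) shows that the terms of order $k$ in $\partial_\bn U+izYU$ carry the factor $-c+cr+Y(1+r)=0$. At a reflection on $\Gamma_1$, the leading terms of $U$ carry the factor $1+r=0$. The initial flights have trace $ge^{-iz\psi}+O(k^{-1})$. Therefore
\[
\norm{\partial_\bn U+izYU}_{\Gn\cup\Gr}=O(1),\qquad\norm{U-ge^{-iz\psi}}_{\Gamma_1}=O(k^{-1}).
\]
The difference $u-U$ is the sum of a solution of \eqref{forced}, driven by the interior residual and the first of these boundary residuals, and a solution of the homogeneous problem whose Dirichlet data are the second. By \eqref{damped} and Lemma~\ref{lemData},
\[
\limsup_{k\to\infty}\norm{u-U}\le\limsup_{k\to\infty}\big(Ck^{-1}\norm{(\Delta+z^2)U}+O(k^{-1/2})\big)\le Ce^{T\Im w}\norm g .
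\]

For general $g$, choose $g_T\in C_c^\infty(\Gamma^T)$ with $g_T\to g$ in $L^2$ as $T\to\infty$. Replacing $g$ by $g_T$ changes $e^{-iwt}A_0$ by at most $C\norm{g-g_T}$. By Lemma~\ref{lemData} the same is true of $u$, uniformly in $k$. The first assertion follows because $\simeq$ is closed.

In particular, $u(k-i\eta-i\epsilon,\xi)\simeq e^{-\epsilon t}A$ for $\epsilon>0$. Under Assumption~\ref{asStab} and for small $\epsilon$, Lemma~\ref{lemStrip} shows that the left side is bounded and lies within $C\epsilon$ of $p(k,\xi)$. Fatou's lemma gives $A\in L^2$, and letting $\epsilon\to0$ gives $p\simeq A$. Finally,
\[
\norm{A(\cdot,\xi)-A(\cdot,\xi')}=\lim_{k\to\infty}\norm{p(k,\xi)-p(k,\xi')}\le C|\xi-\xi'| .
\]
\end{proof}

\subsection{Analysis of the POD spectrum and the widths}

We write $\ell_K[F]$ for the function $\ell_K$ of a family $F(k,\xi)$ in place of $p$. Likewise $\ell_\nu[B]$ and $\cR_\nu[B]$ refer to an amplitude $B(t,\by,\xi)$ in place of $A$. By Mirsky's inequality \cite{Mirsky}, the $\ell^2$ distance between the singular values of two operators is at most their Hilbert--Schmidt distance. Decreasing rearrangement is also an $L^2$ contraction. Hence
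\begin{equation}\label{mirsky}
\norm{\ell_K[F]^{1/2}-\ell_K[F']^{1/2}}^2\le\E\norm{F-F'}^2,\qquad
\norm{\ell_\nu[B]^{1/2}-\ell_\nu[B']^{1/2}}^2\le\int\norm{B-B'}^2d\nu .
\end{equation}

\begin{thm}\label{thmPOD}
Under Assumptions~{\rm\ref{asRay}} and~{\rm\ref{asStab}}, for every probability measure $\nu$ on $\Xi$,
\[
\ell_K\to\ell_\nu\quad\text{in }L^1(0,\infty)\qquad(K\to\infty).
\]
In particular, $\sum_{j>N}\lambda_j=\cR_\nu(2\pi N/K)+o(1)$, uniformly in $N$.
\end{thm}

\begin{proof}
We use only that $p$ is bounded and that $p(\cdot,\xi)\simeq A(\cdot,\xi)$ for each $\xi$. Approximate $A$ in $L^2(dt\,d\by\,d\nu)$ by
\[
B=\sum_{l=1}^LB_l(t,\by)f_l(\xi),
\]
with bounded $B_l\in L^2_{\rm c}$ and orthonormal $f_l\in L^2(\nu)$. By dominated convergence, $\E\norm{p-W_kB}^2\to\int\norm{A-B}^2d\nu$. Convergence of nonnegative functions in $L^1$ is equivalent to convergence of their square roots in $L^2$. By \eqref{mirsky}, it thus suffices to prove that $\ell_K[W_kB]\to\ell_\nu[B]$ in $L^1$.

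Apply Lemma~\ref{lemSum} to the row vector $\vec B=(B_1,\dots,B_L)$. The $a_j$ are then bounded row vectors. For a matrix function $b$ on $O_i\cap O_j$, let $R_{ij}[b]$ be the operator on $L^2(I_K;\mathbb{C}^L)$ with kernel
\[
\frac1{2\pi}\int b(\bx)\,e^{ikS_i(\bx)-ik'S_j(\bx)}\,d\bx .
\]
By the method of snapshots, the nonzero numbers $K\lambda_j/2\pi$ of the family $W_kB$ are the nonzero eigenvalues of $\mathcal G=\sum_{i,j}R_{ij}[a_i^*a_j]$.

\emph{Terms with $i\ne j$.} By Lemma~\ref{lemSum}(a) and Plancherel's theorem, the map $h\mapsto\int h(k')e^{-ik'S_j}dk'$ is bounded from $L^2(\mathbb{R})$ to $L^2(O_j)$. Using this on both sides, and using its adjoint for each fixed $k$, we get
\begin{equation}\label{Rbounds}
\norm{R_{ij}[b]}_{\rm op}\le C\norm b_\infty,\qquad\norm{R_{ij}[b]}_{\rm HS}^2\le CK\norm b^2 .
\end{equation}
Since the gradients are unit vectors,
\[
|k\nabla S_i-k'\nabla S_j|^2=(k-k')^2+kk'|\nabla S_i-\nabla S_j|^2 .
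\]
If $b$ is smooth and compactly supported in $\{\nabla S_i\ne\nabla S_j\}$, this is at least $cK^2$ on its support, and the kernel is $O(K^{-\infty})$. By Lemma~\ref{lemSum}(b), $a_i^*a_j$ is an $L^2$ limit of such functions. Hence $\norm{R_{ij}[a_i^*a_j]}_{\rm HS}^2=o(K)$.

\emph{Terms with $i=j$.} Their sum $\mathcal G_0$ has kernel $(2\pi)^{-1}\int\mathbf E(t)e^{i(k-k')t}dt$, where $\mathbf E(t)=\int\vec B^*\vec B\,d\by$. The matrix $\mathbf E(t)$ is bounded and compactly supported, and its eigenvalues are the $\sigma_m(t)^2$ of $B$. Thus $\mathcal G_0$ is unitarily equivalent to $P\mathbf EP$ on the range of $P$, where $P$ is the projection in $L^2(\mathbb{R}_t)$ onto a frequency band of length $K$.

We now use the standard commutator proof of Szeg\H{o}'s theorem \cite{LS}. The kernel of $P$ has modulus $|\sin(Ks/2)|/(\pi|s|)$ at distance $s$ from the diagonal. By dominated convergence,
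\[
\norm{[P,\mathbf E]}_{\rm HS}^2=K\int\frac{\sin^2(s/2)}{\pi^2s^2}\,\norm{\mathbf E(\cdot+s/K)-\mathbf E}^2ds=o(K).
\]
Insert $I=P+(I-P)$ between the factors of $P\mathbf E^nP$. Every term other than $(P\mathbf EP)^n$ contains both $P\mathbf E(I-P)$ and $(I-P)\mathbf EP$, so it has trace $o(K)$. Therefore
\[
\tr\mathcal G_0^n=\tr(P\mathbf E^nP)+o(K)=\frac K{2\pi}\int\tr\mathbf E(t)^n\,dt+o(K).
\]

\emph{Conclusion.} The operators $\mathcal G$ and $\mathcal G_0$ are uniformly bounded, have Hilbert--Schmidt norm $O(K^{1/2})$, and differ by $o(K^{1/2})$ in that norm. Hence $\tr\mathcal G^n=\tr\mathcal G_0^n+o(K)$ for $n\ge2$, that is,
\[
\int_0^\infty\ell_K[W_kB]^n\,d\tau\to\int_0^\infty\ell_\nu[B]^n\,d\tau .
\]
For $n=1$ this follows from the last assertion of Lemma~\ref{lemSum}. All these functions are uniformly bounded. By polynomial approximation, their distribution functions converge at each positive continuity point of the limit. Since the functions are nonincreasing, they converge almost everywhere. Convergence of their integrals then gives convergence in $L^1$.
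\end{proof}

\noindent\textbf{Remark 2}. By \eqref{mirsky} and Lemma~\ref{lemStrip}, the theorem also holds for computed snapshots on a grid in $(k,\xi)$, weighted by the probabilities of the cells, provided that the cell diameters and the $L^2$ discretization errors tend uniformly to zero. Subtracting a fixed lifting of the Dirichlet data, as in \cite{YG}, changes the number of modes needed by at most one.

\begin{thm}\label{thmWidth}
Under Assumptions~{\rm\ref{asRay}} and~{\rm\ref{asStab}}, if $K\to\infty$ and $2\pi N/K\to\tau\in(0,\infty)$, then
\[
d_N(K)^2\to\cR(\tau).
\]
For $0<\varepsilon^2<\cR(0)$, the least dimension of a space that approximates all $p(k,\xi)$, $k\in I_K$, $\xi\in\Xi$, to within $\varepsilon$ is $(\tau_\varepsilon+o(1))K/2\pi$, where $\tau_\varepsilon$ is the unique solution of $\cR(\tau_\varepsilon)=\varepsilon^2$.
\end{thm}

\begin{proof}
Theorem~\ref{thmPOD} and \eqref{podmin} give $\liminf d_N^2\ge\cR_\nu(\tau)$ for every $\nu$. For the upper bound, fix $\delta>0$ and $0<\tau'<\tau$.

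\emph{Choice of transverse profiles.} The set $\{A(\cdot,\xi):\xi\in\Xi\}$ is compact in $L^2$. Hence there are disjoint bounded intervals $T_1,\dots,T_L$ and a finite-dimensional space $Z\subset L^2(\Gamma_1)$ with the following property. The orthogonal projection $B(\xi)$ of $A(\cdot,\xi)$ onto the $Z$-valued step functions on these intervals satisfies $\norm{A-B}\le\delta$ for all $\xi$. Let $B_l(\xi)$ be its value on $T_l$.

Let $\mathcal X$ be the compact convex set of tuples $X=(X_l)$ of operators on $Z$ with $0\le X_l\le I$ and $\sum|T_l|\tr X_l\le\tau'$. Put
\[
\Phi(X,\xi)=\sum_l|T_l|\,\big((I-X_l)B_l(\xi),B_l(\xi)\big).
\]
Given $\nu$, diagonalize the covariance operators $\int(\cdot,B_l)B_l\,d\nu$. Then $\int\Phi\,d\nu$ depends only on the diagonal entries of the $X_l$, which lie in $[0,1]$. It is minimized by spending the budget $\tau'$ on the largest eigenvalues, so its minimum is $\cR_\nu[B](\tau')$. The function $\int\Phi\,d\nu$ is continuous and affine in each of $X$ and $\nu$. The minimax theorem and \eqref{mirsky} therefore provide $X\in\mathcal X$ with
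\[
\max_\xi\Phi(X,\xi)=\sup_\nu\cR_\nu[B](\tau')\le\big(\cR(\tau')^{1/2}+\delta\big)^2 .
\]

Each $X_l$ is a finite convex combination of orthogonal projections. Divide $T_l$ into subintervals in the proportions of this combination, and let $\Pi(t)$ be the corresponding projection on each of them. Put $\Pi=0$ elsewhere. Since $B$ is constant on $T_l$,
\begin{equation}\label{proj}
\int\operatorname{rank}\Pi(t)\,dt\le\tau',\qquad\norm{B(\xi)-\Pi B(\xi)}^2=\Phi(X,\xi)\quad\forall\xi\in\Xi .
\end{equation}

\emph{Construction of the space.} Let $\mathcal Z_K$ be spanned by the functions $1_T(t)e^{-ik_nt}b(\by)$. Here $T$ is one of the subintervals, $b$ is in the range of $\Pi|_T$, and $k_n=2\pi n/|T|$ lies in $[K-\sqrt K,2K+\sqrt K]$. By \eqref{proj},
\[
\dim\mathcal Z_K\le\tau'K/2\pi+O(\sqrt K)\le N
\]
for large $K$. The Fourier coefficients of $e^{-ikt}$ on $T$ are $O(|k-k_n|^{-1})$. Thus $e^{-ikt}\Pi B(\xi)$ lies within $O(K^{-1/4})$ of $\mathcal Z_K$, uniformly for $k\in I_K$ and $\xi\in\Xi$.

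Let $\zeta$ be the indicator of the intersection of $\Omega_+$ with a compact subset of $\Omega$, so large that $\norm{(1-\zeta)A}\le\delta$ for all $\xi$. The operator $\mathcal Wf=W_0(\zeta f)$ is bounded on $L^2$ and independent of $k$, and $\mathcal W(e^{-ikt}f)=W_k(\zeta f)$. For $V=\mathcal W\mathcal Z_K$, Proposition~\ref{propRay} gives
\[
\dist(p(k,\xi),V)\le\norm{p(k,\xi)-W_k(\zeta\Pi B(\xi))}+o(1)=\norm{A-\zeta\Pi B}+o(1).
\]
The errors are uniform in $k\in I_K$, and uniform in $\xi$ by equicontinuity. Finally,
\[
\norm{A-\zeta\Pi B}\le\norm{(1-\zeta)A}+\norm{A-B}+\norm{B-\Pi B}\le\cR(\tau')^{1/2}+3\delta .
\]
The function $\cR$ is Lipschitz because the $\ell_\nu$ are uniformly bounded. Letting $\delta\to0$ and $\tau'\to\tau$ proves the limit.

The function $\cR$ is also convex and nonincreasing. By \eqref{mirsky}, $\cR(\tau)\le\delta^2$ once $\tau\ge\dim Z\sum|T_l|$, so $\cR(\tau)\to0$ as $\tau\to\infty$. It is therefore strictly decreasing wherever it is positive, and the last assertion follows.
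\end{proof}

When $\eta=0$, a nacelle may trap rays and Assumption~\ref{asStab} may fail. The next theorem shows that this can only increase the number of modes needed.

\begin{thm}\label{thmLower}
Let $\eta=0$ and suppose only Assumption~{\rm\ref{asRay}}. If $K\to\infty$ and $2\pi N/K\to\tau<\infty$, then
\[
\liminf\sum_{j>N}\lambda_j\ge\cR_\nu(\tau),\qquad\liminf d_N(K)^2\ge\cR(\tau),
\]
where the right sides may be infinite.
\end{thm}

\begin{proof}
Let $\theta\in C_c^\infty(-1,1)$ be nonnegative with integral one. Put $F(k,\xi)=\int\theta(s)p(k+s,\xi)\,ds$ and $\widehat\theta(t)=\int\theta(s)e^{-ist}ds$. Let $f$ be holomorphic near $[-1,1]-i[0,1]$. Taylor's formula for $\epsilon\mapsto\int\theta(s)f(s-i\epsilon)\,ds$ gives the identity, of Helffer--Sj\"ostrand type,
\[
\int\theta f\,ds=\int(\theta-i\theta')(s)f(s-i)\,ds-\int_0^1\!\!\int\epsilon\,\theta''(s)f(s-i\epsilon)\,ds\,d\epsilon .
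\]
Apply it to $f(w)=u(k+w,\xi)$ and, pointwise in $(t,\by)$, to $f(w)=e^{-iwt}A$. Both have $L^2$ norm at most $C/|\Im w|$; for the first this follows from \eqref{damped} and Lemma~\ref{lemData}. Hence $F$ is bounded uniformly in $(k,\xi)$, and the region $\epsilon<\delta$ contributes $O(\delta)$ in both cases.

For $\epsilon\ge\delta$, Cauchy's estimates show that the integrals are limits of Riemann sums, uniformly in $k$. Since $\simeq$ is linear and closed, Proposition~\ref{propRay} yields $F\simeq\widehat\theta A$. The proof of Theorem~\ref{thmPOD} now gives $\ell_K[F]\to\ell_\nu[\widehat\theta A]$ in $L^1$.

For any subspace $V$, Jensen's inequality on $[K+1,2K-1]$ and the boundedness of $F$ on the rest of $I_K$ give
\[
\E\dist(F,V)^2\le\E\dist(p,V)^2+C/K .
\]
By \eqref{podmin}, $\liminf\sum_{j>N}\lambda_j\ge\cR_\nu[\widehat\theta A](\tau)$. The singular values of $\widehat\theta A$ at time $t$ are $|\widehat\theta(t)|\sigma_m(t)$, and they tend to $\sigma_m(t)$ as $\theta$ concentrates at zero. Fatou's lemma, applied first to the distribution functions and then to \eqref{tails}, proves the first inequality. The second follows from \eqref{podmin}.
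\end{proof}

\subsection{Numerical analysis of the optimization problem}

\begin{thm}\label{thmOpt}
Under Assumptions~{\rm\ref{asRay}} and~{\rm\ref{asStab}}, $J_K$ converges uniformly on $\Xi$ to
\[
J_\infty(\xi)=\frac{\mathrm{CVaR}_\beta[|\mu|^2]}{2\gamma_{\rm p}}\int_{\mathbb R}\int_{\Gamma_1}|A(t,\by,\xi)|^2\,d\by\,dt+\frac\gamma2|\xi|^2 .
\]
Every accumulation point of minimizers of $J_K$ minimizes $J_\infty$. For $\gamma=0$, the minimizers of $J_\infty$ do not depend on the confidence level $\beta$.
\end{thm}

\begin{proof}
By Proposition~\ref{propRay} and equicontinuity, $\norm{p(k,\xi)}^2\to\norm{A(\cdot,\xi)}^2$ uniformly in $\xi$. Inequality \eqref{cvarLip} and positive homogeneity give $J_K\to J_\infty$ uniformly. The other assertions follow from the continuity and the form of $J_\infty$.
\end{proof}

This agrees qualitatively with the weak dependence of the optimal impedance on $\beta$ observed in \cite{YG}. For the lined bend, the double integral equals $10+4|r(\xi)|^2$.

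We turn to the Galerkin model. Let $p_g$ be the harmonic function with Dirichlet data $ge^{-iz\psi}$ on $\Gamma_1$ and zero Neumann data elsewhere, and let $\widetilde p=p-p_g\in V_0$. Let $(\widetilde\lambda_j,\varphi_j)$ be the POD eigenpairs of $\widetilde p$. Let $V_R$ be the span of the first $N$ modes, omitting any with zero eigenvalue, and $\Pi_R$ the $L^2$ projection onto it. The reduced solution $p_R\in p_g+V_R$ is defined by $a_z(p_R,\phi)=0$ for all $\phi\in V_R$, where $z=k-i\eta$.

In the next theorem the randomness of $k$ replaces the discrete inf-sup condition. The idea that resolvents are moderate at most spectral parameters is familiar for random operators \cite{AENSS} and for the continuous Helmholtz problem \cite{LSW}.

\begin{thm}\label{thmGal}
Suppose Assumption~{\rm\ref{asStab}}, and let $\nu$ dominate a positive multiple of Lebesgue measure near a compact set $\Xi_0\subset\Xi$. There is a constant $C$ such that, if $0<\delta<1$ and
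\[
N\ge CK\log^2(K/\delta),
\]
then the following holds for all $k\in I_K$ outside a set of probability $\delta$. For every $\xi\in\Xi_0$, the reduced system is uniquely solvable and $\norm{p(k,\xi)-p_R(k,\xi)}\le\delta$.
\end{thm}

\begin{proof}
\emph{Approximation.} On the polydiscs of Lemma~\ref{lemStrip} we have $\norm{p_g}_{H^1}\le CK$. There $\widetilde p$ is holomorphic and solves \eqref{forced} with $f=z^2p_g$ and $h=-izYp_g$, so $\norm{\widetilde p}_{H^1}\le CK^3$. Cover $I_K\times\Xi$ by $O(K)$ polydiscs of radius $\varrho/4$. The Taylor polynomials of degree less than $n$ have $O(Kn^2)$ coefficients in all, and error at most $CK^32^{-n}$. Hence
\[
\sum_{j>N}\widetilde\lambda_j\le CK^6e^{-c\sqrt{N/K}} .
\]

Write the POD expansion as $\widetilde p=\sum_j\overline{c_j}w_j$, where the $c_j(k,\xi)$ are orthonormal and $w_j=\widetilde\lambda_j^{1/2}\varphi_j=\E[c_j\widetilde p\,]$. Then $\norm{w_j}_{H^1}\le CK^3$. Multiply the identity
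\[
(\nabla\widetilde p,\nabla w_j)=z^2(p,w_j)-iz\int_{\Gr}Yp\,\overline{w_j}\,ds
\]
by $c_j$ and take expectations. The trace inequality gives
\[
\norm{w_j}_{H^1}^2\le CK^5\norm{w_j}^{1/2}\norm{w_j}_{H^1}^{1/2}\le CK^7\widetilde\lambda_j^{1/4}.
\]
The mean value inequality for holomorphic functions of $\xi$ now yields
\begin{equation}\label{H1tail}
\E\sup_{\xi\in\Xi_0}\norm{\widetilde p-\Pi_R\widetilde p}_{H^1}^2\le C\sum_{j>N}\norm{w_j}_{H^1}^2\le CK^{10}e^{-c\sqrt{N/K}} .
\end{equation}

\emph{Stability for one impedance.} Fix $\xi_0\in\Xi$ and put $s=iz$. In the basis $\{\varphi_j\}$, the reduced matrix is $\mathbf A=\mathbf S+s^2\mathbf I+s\mathbf Y$, where $\mathbf S\ge0$ and $\mathbf Y+\mathbf Y^*\ge0$. For $\Re s>0$, the matrix $\mathbf A/s$ has positive definite Hermitian part, and so does its inverse.

For a unit vector $\mathbf e$, the rational function $f(s)=s\,\mathbf e^*\mathbf A^{-1}\mathbf e$ thus has nonnegative real part there, and $f=1/s+O(s^{-2})$ at infinity. For $b>0$, the function $h=f/(f+b)$ has no poles in $\Re s\ge0$. It satisfies $\Re h\ge0$ there, and $\Re h\ge1/2$ wherever $|f|\ge b$. Cauchy's theorem gives $\int_{\mathbb R}\Re h(\eta+ik)\,dk=\pi/b$. Hence
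\[
|\{k:|f(\eta+ik)|\ge b\}|\le2\pi/b .
\]
By polarization, at most $4N^2$ unit vectors control all the entries of $s\mathbf A^{-1}$. Take $b=16\pi N^2/(K\delta)$. Outside a set of $k$ of probability $\delta/2$, we get
\[
m:=\norm{\mathbf A(k,\xi_0)^{-1}}_{\rm op}\le CN^3/(K^2\delta).
\]

\emph{Stability for all impedances.} Fix such a $k$. Let $v\in V_R$ solve the reduced problem at $\xi\in\Xi$ with right side $f\in V_R$. Let $v'$ solve the adjoint reduced problem at $\xi_0$ with right side $v$, so that $\norm{v'}\le m\norm v$. By \eqref{energy}, $|z|\norm v_{\Gr}^2\le C\norm f\norm v$ and $|z|\norm{v'}_{\Gr}^2\le Cm\norm v^2$. Therefore
\[
\norm v^2=(f,v')+iz\Big(\frac1{\xi_0}-\frac1\xi\Big)\int_{\Gamma_2}v\overline{v'}\,ds\le m\norm f\norm v+C(m\norm f)^{1/2}\norm v^{3/2}.
\]
It follows that $\norm{\mathbf A(k,\xi)^{-1}}_{\rm op}\le Cm$ for every $\xi\in\Xi$.

\emph{Error.} Let $e=p_R-p_g-\Pi_R\widetilde p\in V_R$, and let $w$ solve the adjoint reduced problem at $\xi$ with right side $e$. Then $\norm w\le Cm\norm e$. Testing with $w$ and using \eqref{energy} for the boundary term, we find $\norm w_z\le C(1+Km)\norm e$. By Galerkin orthogonality,
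\[
\norm e^2=a_z(\widetilde p-\Pi_R\widetilde p,w)\le CK(1+Km)\norm{\widetilde p-\Pi_R\widetilde p}_{H^1}\norm e .
\]
Apply Markov's inequality to \eqref{H1tail}, discarding a further set of probability $\delta/2$, and absorb $(N/K)^3$ into the exponential. For the remaining $k$,
\[
\sup_{\xi\in\Xi_0}\norm{p-p_R}\le C\delta^{-3/2}K^9e^{-c\sqrt{N/K}},
\]
which is at most $\delta$ under the stated condition on $N$.
\end{proof}

\noindent\textbf{Remark 3}. The exceptional set does not depend on $\xi$. Suppose that the CVaR is evaluated with $Q$ Monte Carlo samples, as in \cite{YG}. With probability at least $1-Q\delta$, \eqref{cvarLip} shows that the reduced and full sampled objectives differ by at most $C\delta/(1-\beta)$ on all of $\Xi_0$. A global minimizer of the first over $\Xi_0$ is then optimal for the second up to twice this amount.

\section{Concluding remarks}

At high frequency, the size of a linear reduced model for liner optimization is the bandwidth, divided by $2\pi$, times an effective reverberation time. This time depends on the tolerance and on the set of admissible liners, and it can be computed by ray tracing before any Helmholtz problem is solved. The POD eigenvalues follow the loss of energy along the rays, which gives a precise form to the explanation of their slow decay proposed in \cite{YG}.

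The results have limitations. The limit theorems give no rate, so we make no quantitative claim at the moderate wavenumbers of \cite{YG}, and we have not verified the two assumptions for the particular nacelle used there. For undamped geometries in which Assumption~\ref{asStab} fails, only the lower bounds are proved. It also remains open whether the factor $\log^2K$ in Theorem~\ref{thmGal} is needed for Galerkin projection.

\end{document}
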